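# Sharp Bounds for Natural Effects in Dynamic Mediation Analysis via Directed Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects describe how much of a treatment effect passes through a mediator. In a mediated Markov decision process they are not identified, because the state responds to past treatment and confounds later mediators. Existing methods therefore estimate interventional substitutes. We determine exactly what the data imply about the natural effects over an infinite horizon. For deterministic policies and densities bounded above and below, the compatible long-run cross-world laws are characterized by one inequality: their Kullback–Leibler rate from the interventional law is at most the directed information rate from states to mediators. This gives sharp bounds, an exact criterion for point identification, and convex programs with explicit error. In linear Gaussian models the identified set is the marginal interventional effect plus or minus $\sigma\sqrt{\mathcal F}$, where $\sigma^2$ is a long-run reward variance and $\mathcal F$ is the Granger causality from states to mediators.

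## 1. Introduction

Natural effects (Robins and Greenland, 1992; Pearl, 2001) rest on one counterfactual: the outcome a subject would have under control, with the mediator at the value that the same subject would have under treatment. Its mean is generally not identified when treatment affects a confounder of the mediator and the outcome (Avin et al., 2005).

Such confounders are routine in sequential decision making. In the mobile health study analyzed by Ge et al. (2023), a prompt changes mood, and mood affects both later activity and later mood. Ge et al. model this by a mediated Markov decision process (MMDP). They observe that the natural delayed effects are not identified, and they estimate randomized interventional effects instead. Interventional effects, however, can be nonzero when no subject experiences any mediation (Miles, 2023).

This paper asks which values of the long-run natural effects are consistent with the data. There are three difficulties. First, each mediator path has its own potential trajectory, so the number of constraints grows exponentially with the horizon. Second, paths with a common past must have common potential outcomes, which ties the constraints together. Third, proving sharpness requires a complete causal model that reproduces the observed law exactly and at all times.

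The long horizon turns out to simplify the problem. Let $\iota$ be the rate at which states supply information to mediators. Informally, a mediator path of length $T$ is typical for only a fraction $e^{-T\iota}$ of the population. The data fix the control response to that path only across the whole population. The small group may therefore show any behavior whose probability exceeds $e^{-T\iota}$. We prove that this accounting is exact.

**Contributions.** Our main result, Theorem 4.2, characterizes all compatible long-run cross-world laws by a single information inequality. It yields the identified sets of the natural direct and indirect effects, and of the natural delayed effects left unidentified by Ge et al. Second, we give an exact criterion for point identification and convex programs that approximate the bounds. Third, we obtain closed forms when the control dynamics are linear in the state. In Gaussian models, Granger causality and a reward variance determine the exact width of the identified set.

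## 2. Related Work

For a single exposure, Robins and Richardson (2010) bound natural effects without cross-world assumptions. With a treatment-induced confounder and independent structural errors, Tchetgen Tchetgen and VanderWeele (2014) give conditions for identification, Miles et al. (2017) give sharp bounds for discrete confounders, and Levis and Bonvini (2026) treat general confounders by optimal transport. Yu et al. (2024) express the gap between natural and interventional effects through unidentified covariances.

Longitudinal methods mostly change the estimand. Mediators are drawn from a marginal law by VanderWeele and Tchetgen Tchetgen (2017) and Díaz et al. (2023), and from a conditional law by Zheng and van der Laan (2017) and Ge et al. (2023). Luo et al. (2025) study infinite horizons under linear structural equations. To our knowledge, no sharp bounds were known for natural effects over an infinite horizon.

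Our tools come from information theory. Directed information is due to Massey (1990). Its Gaussian form is half the Granger causality measure of Geweke (1982); see Barnett et al. (2009). Our outer bound applies the selection-bias argument of Russo and Zou (2016) and Xu and Raginsky (2017).

The main work is attainability. It is related to the conversion of one pair of distributions into another at a rate set by relative entropies (Buscemi et al., 2019), where the conversion may inspect an entire independent sample. Ours must act sequentially on a dependent process with feedback. Information constraints on long-run behavior also appear in repeated games (Gossner et al., 2006). The residual step in Lemma C.1 is borrowed from maximal coupling (Thorisson, 2000).

## 3. Preliminaries

### 3.1 Data Generating Process

States $S_t$, mediators $M_t$ and rewards $R_t$ take values in Borel subsets of Euclidean spaces, and the action set is finite. Write $Z_{t+1}=(R_t,S_{t+1})\in\mathcal Z$, let $r(z)$ be the reward coordinate of $z$, and put $\bar m_t=(m_0,\dots,m_t)$. Given the past,

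$$A_t\sim\pi_b(\cdot\mid Z_t),\qquad M_t\sim p_m(\cdot\mid Z_t,A_t),\qquad Z_{t+1}\sim p(\cdot\mid Z_t,A_t,M_t).$$

These kernels depend on $Z_t$ through $S_t$, and $p_m$ is a density with respect to a $\sigma$-finite measure on $\mathcal M$. We condition on $Z_0=z_0$ throughout.

A *causal model* has potential mediators $M_t^*(\bar a_t)$ and potential outcomes $Z^*_{t+1}(\bar a_t,\bar m_t)$. The latter are jointly measurable functions of $(U,\bar a_t,\bar m_t)$, where $U$ is a standard Borel random element describing the subject. Let $\mathcal H_t=(\bar Z_t,\bar A_{t-1},\bar M_{t-1})$.

**Assumption 1 (Consistency).** $M_t=M_t^*(\bar A_t)$ and $Z_{t+1}=Z_{t+1}^*(\bar A_t,\bar M_t)$.

**Assumption 2 (Sequential Randomization).** (i) Given $\mathcal H_t$, the action $A_t$ is independent of $U$ and all potential mediators jointly. (ii) Given $(\mathcal H_t,A_t)$, the mediator $M_t$ is independent of $U$.

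**Assumption 3 (Positivity).** $\pi_b>0$ and $p_m>0$.

A model is *compatible* if it satisfies these assumptions and its observed data follow the given MMDP. Ge et al. state the independences one potential reward–state pair at a time. We impose them jointly, so the models we construct satisfy both versions. We do not assume that the structural errors of states and rewards are independent over time.

### 3.2 Problem Formulation

Let $\pi_e$ and $\pi_0$ be deterministic stationary target and control policies, with average rewards $\eta^{\pi_e}$ and $\eta^{\pi_0}$. We assume that under $\pi_e$ the process almost surely visits a state where they differ. Put

$$g(m\mid x)=p_m(m\mid x,\pi_e(x)),\quad P(\cdot\mid x,m)=p(\cdot\mid x,\pi_e(x),m),\quad K(\cdot\mid y,m)=p(\cdot\mid y,\pi_0(y),m).$$

The *target chain* alternates $g$ and $P$. Let $\nu$ denote the law, and the density, of its mediator path. Let $P^{\bar m}$ and $K^{\bar m}$ be the laws of the chains with kernels $P$ and $K$ driven by a fixed path $\bar m$.

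Let $X_t(\bar m)$ and $Y_t(\bar m)$ be the potential values of $Z_t$ when the mediators are set to $\bar m$ and the actions follow $\pi_e$ and $\pi_0$, respectively. From now on, unless we refer to the observed data,

$$M_t=M_t^*(\pi_e),\qquad X_t=X_t(\bar M),\qquad Y_t=Y_t(\bar M).$$

We call the law $\mathbb P$ of $(X_t,Y_t,M_t)_{t\ge0}$ the *natural law*. Define

$$\theta_T=\frac1T\sum_{t<T}\mathbb E\,R_t^*\big(\pi_0,\bar M_t^*(\pi_e)\big)=\frac1T\sum_{t<T}\mathbb E\,r(Y_{t+1}),\qquad\theta=\lim_{T\to\infty}\theta_T.$$

The average treatment effect splits into $\mathrm{NDE}=\eta^{\pi_e}-\theta$ and $\mathrm{NIE}=\theta-\eta^{\pi_0}$.

Let $\pi^t_{e,0}$ follow $\pi_e$ before time $t$ and $\pi_0$ at time $t$. Define $\theta_T^D$ and $\theta^D$ in the same way with $\bar M_t^*(\pi_{e,0}^t)$. In the notation of Ge et al., the natural delayed direct and mediator effects are $\eta^{\pi_{e,0}}-\theta^D$ and $\theta^D-\eta^{\pi_0}$.

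All the $\eta$'s are identified. The *identified set* of $\theta$ or $\theta^D$ is the set of its values over compatible models in which the limit exists.

## 4. Identification of Natural Effects

### 4.1 An Information Bound

The *interventional law* $\nu\otimes K$ draws a mediator path from $\nu$ and then runs $K^{\bar m}$. Its average reward $\theta_T^\circ$ is the marginal interventional estimand. Define

$$G_t=\frac{\prod_{j<t}g(M_j\mid X_j)}{\nu(\bar M_{t-1})},\qquad I_T=\sum_{t<T}I(X_t;M_t\mid\bar M_{t-1})=\mathbb E\log G_T.$$

The directed information $I_T$ depends only on the target chain, so it is identified.

**Theorem 4.1 (Information Bound).** *In every compatible model and for every $T$,*

$$D\big(\mathrm{Law}(\bar M_{T-1},\bar Y_T)\,\big\|\,\nu\otimes K\big)\le I_T.\tag{1}$$

*If $\theta_T^\circ$ is finite and the total reward is sub-Gaussian with variance proxy $T\sigma^2$ under each $K^{\bar m}$, then*

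$$|\theta_T-\theta_T^\circ|\le\sigma\sqrt{2I_T/T}.$$

*Both statements also hold for independently randomized policies, with $\nu$ and $I_T$ computed under $\pi_e$ and $K$ averaged over $\pi_0$.*

### 4.2 The Identified Set

**Assumption 4 (Bounded Densities).** The spaces $\mathcal Z$ and $\mathcal M$ are compact. With respect to fixed probability measures on them, $p_m$ and $p$ have densities in $[\kappa,1/\kappa]$ for some $\kappa>0$.

No continuity is needed, and every finite MMDP with positive kernels is covered. The target chain then has a unique stationary law $\mu$ on $\mathcal Z$.

Call a law of $(X_t,Y_t,M_t)$, on a finite or infinite horizon, *admissible* if

- **(a)** $(X_t,M_t)$ is the target chain, from some initial law;
- **(b)** given $(\bar X_t,\bar Y_t,\bar M_{t-1})$, the mediator $M_t$ has density $g(\cdot\mid X_t)$.

Admissibility does not involve the control dynamics $K$.

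Let $H$ be entropy relative to the product of the reference measures, so that $H\le0$. Put $V_{t,n}=(M_t,Y_{t+1},\dots,M_{t+n-1},Y_{t+n})$. For a stationary admissible law $Q$, define

$$h(M)=\lim_n\frac{H_Q(\bar M_{n-1})}{n},\qquad h_Q(M,Y)=\lim_n\frac{H_Q(V_{0,n})}{n},$$

$$\iota=h(M)+\mathbb E_Q\log g(M_0\mid X_0),\qquad d(Q)=h(M)-h_Q(M,Y)-\mathbb E_Q\log K(Y_1\mid Y_0,M_0).$$

Here $\iota=\lim_tI(X_t;M_t\mid\bar M_{t-1})$ is the directed information rate of the stationary target chain and does not depend on $Q$. The quantity $d(Q)$ is the Kullback–Leibler rate of $(M,Y)$ from the interventional law. Set

$$\mathcal C=\{Q\text{ stationary and admissible}:\ d(Q)\le\iota\}.$$

Finally, let $\bar{\mathbb P}_T$ be the average over $t=1,\dots,T$ of the laws of $(X_{t+j},Y_{t+j},M_{t+j})_{j\ge0}$.

**Theorem 4.2 (Sharp Identification).** *Suppose Assumption 4 holds and $\iota>0$.*

1. *In every compatible model, every weak limit point of $\bar{\mathbb P}_T$ lies in $\mathcal C$.*
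2. *For every $Q\in\mathcal C$, there is a compatible model in which $\bar{\mathbb P}_T\to Q$ in total variation on each finite window.*
3. *Let $w(x,m)=p_m(m\mid x,\pi_0(x))/g(m\mid x)$. The identified set of $(\theta,\theta^D)$ is the compact convex set*
$$\Big\{\big(\mathbb E_Q\,r(Y_1),\ \mathbb E_Q[w(X_0,M_0)\,r(Y_1)]\big):Q\in\mathcal C\Big\}.$$
*It contains every limit point of $(\theta_T,\theta_T^D)$ in every compatible model.*

Thus the requirements $Y(\bar m)\sim K^{\bar m}$, one for each mediator path, leave a single scalar constraint in the long run.

**Corollary 4.3 (Point Identification).** *Suppose Assumption 4 holds and $r$ is not almost everywhere constant. The following are equivalent: $\theta$ is point identified; $\iota=0$; and $g(\cdot\mid x)$ is the same for almost every $x$.*

## 5. Evaluation of the Bounds

### 5.1 Convex Programs

Under Assumption 4, put $\Gamma=\log(1/\kappa)$ and $\ell_t=-\log\{g(M_t\mid X_t)K(Y_{t+1}\mid Y_t,M_t)\}$. An *$n$-block* is an admissible law $q$ of $(\bar X_n,\bar Y_n,\bar M_{n-1})$ with $X_0\sim\mu$. Define

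$$\Delta_n(q)=\frac1n\Big\{H_q(V_{0,n})-\sum_{t<n}\mathbb E_q\ell_t\Big\},\qquad\theta_n^+=\sup_{q:\ \Delta_n(q)\ge0}\ \frac1n\sum_{t<n}\mathbb E_q\,r(Y_{t+1}).$$

Admissibility is linear in $q$ and $\Delta_n$ is concave. For a finite MMDP this is a finite convex program, of size exponential in $n$.

**Theorem 5.1 (Approximation).** *Under the conditions of Theorem 4.2, the sharp upper bound $\theta^+$ on $\theta$ satisfies*

$$0\le\theta_n^+-\theta^+\le\frac{\max r-\min r}{n}\Big(1+\frac{8\Gamma}{\iota}\Big).$$

Replacing $r$ by $-r$ gives the lower bound.

### 5.2 Closed Forms

We now drop Assumption 4 and allow unbounded variables.

**Assumption 5 (Additive Control Dynamics).** Under $K$,

$$S_{t+1}=BS_t+f(M_t)+\varepsilon_t,\qquad R_t=c^\top S_t+k(M_t)+\zeta_t.$$

The matrix $B$ has spectral radius below one. The noise $(\varepsilon_t,\zeta_t)$ has a fixed law with mean zero and an everywhere finite moment generating function.

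**Assumption 6 (Stable Target Chain).** In the target chain from $z_0$, the law of $X_t$ converges in total variation to some $\mu$. Also $\mathbb Ef(M_t)$ and $\mathbb Ek(M_t)$ are finite and converge to $\bar f$ and $\bar k$, and $I_T/T\to\iota<\infty$. For the target chain from any initial state, $t^{-1}\log G_t\to\iota$ almost surely.

The functions $f$ and $k$ and the target dynamics may be nonlinear. Put $v=(I-B^\top)^{-1}c$, $\xi=\zeta+v^\top\varepsilon$ and $\psi(\lambda)=\log\mathbb Ee^{\lambda\xi}$. Let $\psi^*(\delta)=\sup_\lambda\{\lambda\delta-\psi(\lambda)\}$. The long-run interventional value is $\theta^\circ=\bar k+v^\top\bar f$.

**Theorem 5.2 (Closed Form).** *Under Assumptions 5 and 6, the identified set of $\theta$ is $\{\theta^\circ+\delta:\psi^*(\delta)\le\iota\}$.*

In particular, take $\pi_e\equiv1$ and $\pi_0\equiv0$. Suppose that under action $a\in\{0,1\}$, up to intercepts depending on $a$,

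$$M_t=C_aS_t+e_t,\quad S_{t+1}=B_aS_t+F_aM_t+\varepsilon_t,\quad R_t=c_a^\top S_t+k_a^\top M_t+\zeta_t.$$

Here $e_t$ and $(\varepsilon_t,\zeta_t)$ are independent centered Gaussian vectors, and $e_t$ and $\varepsilon_t$ are nondegenerate. Suppose $B_0$ and both matrices $B_a+F_aC_a$ have spectral radius below one. Let $\sigma^2=\operatorname{Var}\xi$ under action $0$. The Granger causality from states to mediators under $\pi_e$ is

$$\mathcal F=\lim_{t\to\infty}\log\frac{\det\operatorname{Cov}(M_t\mid\bar M_{t-1})}{\det\operatorname{Cov}(M_t\mid\bar M_{t-1},\bar S_t)}.$$

**Corollary 5.3 (Gaussian Models).** *The identified set of the natural indirect effect is exactly*

$$\big[\,\theta^\circ-\eta^{\pi_0}-\sigma\sqrt{\mathcal F},\ \ \theta^\circ-\eta^{\pi_0}+\sigma\sqrt{\mathcal F}\,\big].$$

*The set is unchanged if we also require $Z^*_{t+1}$ to be a function of $(U,S_t^*,a_t,m_t)$ for each $t$.*

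The last statement says that sharpness holds within the MMDP diagram itself, with $U$ as a latent parent of the states and rewards.

## 6. Numerical Examples

### 6.1 Toy Example I

With independent standard normal errors, let

$$M_t=S_t-A_t+e_t,\qquad S_{t+1}=3A_t+\varepsilon_t,\qquad R_t=M_t+\zeta_t.$$

Then $\theta^\circ=2$, $\eta^{\pi_0}=0$, $\sigma=1$ and $\mathcal F=\log2$. The identified set of the NIE is $2\pm\sqrt{\log2}$, or about $[1.17,2.83]$.

The immediate and delayed mediator effects of Ge et al. are $-1$ and $0$ here, because their decomposition counts the path $A\to S\to M\to R$ as direct. Their sum has the opposite sign to the NIE in every compatible model.

### 6.2 Toy Example II

Consider the binary toy example of Ge et al. Its target policy is randomized, so we use Theorem 4.1. Its stationary laws give $\eta^{\pi_e}\approx2.397$, $\eta^{\pi_0}\approx7.963$ and $\limsup I_T/T\le I(S;M)<0.0082$.

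Under $K$, changing the state moves the mean reward by at most $4.401$ and the next-state probability by at most $0.4526$. Hence every value function along a fixed mediator path has span at most $8.04$. Rewards lie in $\{0,10\}$, so the Azuma–Hoeffding argument gives $\sigma=9.02$.

Along every mediator path, the limit points of the probability of state $1$ lie in $[0.9133,0.9551]$. This places the limit points of $\theta_T^\circ$ in $[6.19,6.37]$. Therefore

$$\mathrm{NIE}\in[-2.94,-0.43],\qquad\mathrm{NDE}\in[-5.14,-2.63].$$

These bounds are conservative, yet they determine both signs.

## 7. Conclusion

Over an infinite horizon, directed information from states to mediators determines how far the cross-world law can depart from the interventional law. The resulting bounds are attained and can identify the direction of mediation.

Three limitations remain. For randomized policies we prove validity but not sharpness. Stronger models, such as those with fully independent structural errors, can give smaller sets. Finally, our results concern population quantities, and efficient nonparametric estimation of the endpoints is left open.

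## A. Causal Models as Couplings

Statements about almost every $\bar m$ refer to each finite horizon. By positivity, $\nu$ has the same null sets as the reference measure. All spaces are standard Borel, so densities and conditional laws can be chosen measurably in the initial states.

**Lemma A.1.** *In a compatible model, $X(\bar m)\sim P^{\bar m}$ and $Y(\bar m)\sim K^{\bar m}$ for almost every $\bar m$. Given $U$, the path $\bar M^*_t(\pi_e)$ has density $\prod_{j\le t}g(m_j\mid X_j(\bar m))$. Consequently the natural law is admissible. Moreover,*

$$\theta_T^D=\frac1T\sum_{t<T}\mathbb E\big[w(X_t,M_t)\,r(Y_{t+1})\big].\tag{2}$$

*Proof.* Write $z_j=Z_j^*(\bar a_{j-1},\bar m_{j-1})$. By Assumptions 1 and 2, the observed actions and mediators have, given $U$, the density

$$\prod_{j\le t}\pi_b(a_j\mid z_j)\,p_m(m_j\mid z_j,a_j).\tag{3}$$

Integrate over $U$ and compare with the law of the MMDP. The positive factor (3) cancels. Hence, for every $\bar a$ and almost every $\bar m$, the process $Z^*(\bar a,\bar m)$ is the Markov chain with kernels $p(\cdot\mid\cdot,a_j,m_j)$. Restrict to the event that $\bar a$ agrees with $\pi_e$, or with $\pi_0$, along this process, and sum over $\bar a$. This proves the first claim.

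Now condition on $U$ and all potential mediators. By Assumption 2(i), the actions equal $\bar a$ with probability $\prod_j\pi_b(a_j\mid z_j)$, evaluated at $\bar m=\bar M^*(\bar a)$. Cancelling this factor from (3) shows that $\bar M_t^*(\bar a)$ has density $\prod_jp_m(m_j\mid z_j,a_j)$ given $U$.

For each $(U,\bar m)$, exactly one $\bar a$ agrees with $\pi_e$, which gives the second claim. For $\pi_{e,0}^t$ the density is multiplied by $w(X_t(\bar m),m_t)$, which gives (2). ∎

A *coupling* from $(x_0,y_0)$ is a rule that outputs $(X_{t+1},Y_{t+1})$ as a measurable function of $\bar m_t$ and a random seed, with marginals $P^{\bar m}$ and $K^{\bar m}$ for almost every $\bar m$. Its natural law is obtained by feeding it $M_t\sim g(\cdot\mid X_t)$. It is *consistent* if $X_{t+1}=Y_{t+1}$ whenever $\pi_e(X_j)=\pi_0(Y_j)$ for all $j\le t$.

**Lemma A.2.** *The natural law of a consistent infinite-horizon coupling from $(z_0,z_0)$ is the natural law of a compatible model.*

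*Proof.* Define $Z_{t+1}^*(\bar a_t,\bar m_t)$ by cases.

1. If $a_j=\pi_e(X_j(\bar m))$ for all $j\le t$, set it to $X_{t+1}(\bar m)$.
2. If $a_j=\pi_0(Y_j(\bar m))$ for all $j\le t$, set it to $Y_{t+1}(\bar m)$.
3. Otherwise, draw it from $p(\cdot\mid Z_t^*,a_t,m_t)$ with a fresh seed.

The first two cases agree when both apply, by consistency. Let $U$ collect all seeds.

The first case is the event $\{a_j=\pi_e(Z_j^*),\ j\le t\}$. It is determined by $\bar Z_t^*$ and also by $\bar X_t$, and on it the two paths coincide through time $t+1$. The second case is similar. Thus in all three cases, $Z_{t+1}^*$ has law $p(\cdot\mid Z_t^*,a_t,m_t)$ given $\bar Z_t^*$, for almost every $\bar m$.

Generate potential mediators recursively from $p_m$, and observed actions from $\pi_b$, using fresh seeds independent of $U$. Define the observed data by Assumption 1. Assumption 2 then holds, and (3) shows that the observed law is the given MMDP. ∎

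**Episodes.** The *default coupling* moves $X$ and $Y$ together while their actions have always agreed, and by $P\otimes K$ afterwards.

Suppose that for each $j$ we have couplings of length $T_j$, one for each starting pair. Choose $N_j$ with $N_jT_j\ge jT_{j+1}$. Run $N_1$ episodes of type 1, then $N_2$ of type 2, and so on, each from the current pair with a fresh seed. If the actions have always agreed at the start of an episode, use the default coupling for that episode instead.

Given the whole past, each episode has the correct marginals. The concatenation is therefore a consistent coupling, and Lemma A.2 turns it into a compatible model. Since the policies eventually disagree, the probability that the $i$th episode is a default one tends to zero under the natural law. The unfinished episode at time $T$ has length $o(T)$.

## B. Proof of Theorem 4.1

By Lemma A.1, $M_t$ is independent of $(U,\bar M_{t-1})$ given $X_t$. The chain rule gives

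$$I(U;\bar M_{T-1})=\sum_{t<T}I(U;M_t\mid\bar M_{t-1})\le I_T.$$

The map $(U,\bar m)\mapsto(\bar m,Y(\bar m))$ sends the joint law of $(U,\bar M_{T-1})$ to the natural law of $(\bar M_{T-1},\bar Y_T)$. It sends the product of the marginals to $\nu\otimes K$. Data processing gives (1).

The Donsker–Varadhan inequality now gives, for functions $\phi$ of $(\bar M_{T-1},\bar Y_T)$,

$$\mathbb E\phi\le I_T+\log\mathbb E_{\nu\otimes K}\,e^{\phi}.\tag{4}$$

Take $\phi$ to be $\lambda$ times the total reward centered under $K^{\bar m}$. Both laws have mediator marginal $\nu$, so $\lambda T(\theta_T-\theta_T^\circ)\le I_T+\lambda^2T\sigma^2/2$. Optimize over $\lambda\in\mathbb R$.

For randomized policies, apply the proof of Lemma A.1 conditionally on the policy seeds. Add the seeds of $\pi_0$ to $U$ and integrate out those of $\pi_e$. Then $Y(\bar m)\sim K^{\bar m}$, and $M_t$ is still independent of $(U,\bar M_{t-1})$ given $X_t$. The argument above applies unchanged. ∎

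## C. A Sequential Rejection Lemma

The next lemma is the main tool for attainability. It does not use Assumption 4. An *independent step* draws $M_t\sim g(\cdot\mid X_t)$ and then $(X_{t+1},Y_{t+1})\sim P\otimes K$.

**Lemma C.1.** *Let $Q$ be admissible on horizon $T$, start at a fixed pair $(x_0,y_0)$, and begin with $b$ independent steps. Compute $\nu$, $G_t$ and $K^{\bar m}$ from this starting pair. Suppose that under $Q$, $(\bar M_{t-1},\bar Y_t)$ has density $L_t$ with respect to $\nu\otimes K$. Let*

$$E_t=\{L_s\le G_s\text{ for all }b<s\le t\}.$$

*Then some coupling has natural law within $Q(E_T^c)$ of $Q$ in total variation.*

*Proof.* We first show that $Q$, stopped on leaving $E_t$, uses no more mass than either marginal allows. We then fill in the missing mass.

**Part I.** Let $Q_t$ be the conditional law of $(X_{t+1},Y_{t+1})$ given $(\bar X_t,\bar Y_t,\bar M_t)$. Let $\tilde Q$ draw the mediator path from $\nu$ and then run the kernels $Q_t$. By (b), the laws of $(\bar M_{t-1},\bar X_t,\bar Y_t)$ satisfy $\tilde Q=G_t^{-1}Q$. By (a), the $(M,X)$-marginal of $\tilde Q$ is therefore $\nu\otimes P$.

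For $t>b$ and any function $\phi\ge0$ of $(\bar M_{t-1},\bar Y_t)$,

$$\mathbb E_{\tilde Q}[\phi1_{E_t}]=\mathbb E_Q[\phi1_{E_t}/G_t]\le\mathbb E_Q[\phi/L_t]\le\mathbb E_{\nu\otimes K}\,\phi.$$

For $t\le b$ the two ends are equal, because the steps are independent. Hence the marginals of $1_{E_t}\tilde Q$ have densities

$$\alpha_t(\bar m_{t-1},\bar x_t)\in[0,1],\qquad\beta_t(\bar m_{t-1},\bar y_t)\in[0,1]$$

with respect to $\nu\otimes P$ and $\nu\otimes K$.

**Part II.** The rule starts *active*. While active, it receives $m_t$ and proposes a pair from $Q_t$. It accepts if the extended history lies in $E_{t+1}$. Otherwise it discards the proposal and becomes inactive for good. At the rejected step and all later steps, it draws $X_{t+1}$ and $Y_{t+1}$ independently from the normalizations of

$$\{1-\alpha_{t+1}(\bar m_t,\bar X_t,x')\}\,P(dx'\mid X_t,m_t),\qquad\{1-\beta_{t+1}(\bar m_t,\bar Y_t,y')\}\,K(dy'\mid Y_t,m_t).$$

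If a normalizing constant is zero, it uses $P$ or $K$.

Feed this rule a path drawn from $\nu$ independently of its seed. Suppose inductively that $(\bar M_t,\bar X_t)\sim\nu\otimes P$. On the event that the rule is active at time $t+1$, the law of $(\bar M_t,\bar X_{t+1})$ has density $\alpha_{t+1}$.

On the complementary event, $(\bar M_t,\bar X_t)$ therefore has density $1-\int\alpha_{t+1}\,dP$. This is exactly the normalizing constant above. So on that event $(\bar M_t,\bar X_{t+1})$ has density $1-\alpha_{t+1}$. The two densities add to one, which completes the induction. The same argument applies to $Y$, so the rule is a coupling.

When fed $M_t\sim g(\cdot\mid X_t)$, the rule follows $Q$ until the first rejection. Its natural law thus dominates $1_{E_T}Q$. ∎

## D. Proof of Theorem 4.2

Part I proves necessity. Part II realizes any block with enough slack. Part III joins such blocks into one model.

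Entropy is subadditive, concave and weakly upper semicontinuous. By subadditivity, a stationary admissible $Q$ satisfies

$$\iota-d(Q)=\inf_n\Delta_n(Q).\tag{5}$$

In particular, $\mathcal C$ is convex. Let $Q^\circ$ be the stationary law of the chain of independent steps, which exists by Doeblin's condition. Under $Q^\circ$, the process $Y$ follows $K^{\bar M}$ given $(Y_0,\bar M_{n-1})$. Conditioning reduces entropy, so

$$\Delta_n(Q^\circ)\ge\tfrac1nH(\bar M_{n-1})+\mathbb E\log g(M_0\mid X_0)\ge\iota.\tag{6}$$

### Part I. Necessity

Expand both sides of (1). The terms $\mathbb E\log\nu$ cancel, leaving $H(V_{0,T})\ge\sum_{t<T}\mathbb E\ell_t$.

Fix $n$. For $t\in\{1,\dots,T\}$ in one residue class modulo $n$, the windows $V_{t,n}$ are disjoint parts of $V_{0,T+n}$. Apply subadditivity and $H\le0$, average over the classes, and use concavity. Since $|\ell_t|\le2\Gamma$,

$$\frac1nH_{\bar{\mathbb P}_T}(V_{0,n})\ge\frac1{nT}\sum_{t=1}^TH(V_{t,n})\ge\frac1TH(V_{0,T+n})\ge\mathbb E_{\bar{\mathbb P}_T}\ell_1-o(1).\tag{7}$$

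Let $\bar{\mathbb P}_T\Rightarrow Q$ along a subsequence. Such subsequences exist by compactness, and $Q$ is stationary. The $(X,M)$-marginal converges in total variation to the stationary target chain, so (a) holds. Two kinds of discontinuous functions also pass to the limit, by $L^1$ approximation with uniformly bounded continuous functions.

- *A bounded measurable function of $(X_t,M_t)$ times a continuous function.* This uses the total variation convergence just noted.
- *A bounded measurable function of $V_{0,2}$.* By (7) with $n=2$, the laws of $V_{0,2}$ have bounded relative entropy, hence uniformly integrable densities.

Condition (b) says that, for all continuous $\phi$ and $\chi$,

$$\mathbb E\Big[\phi(\bar X_t,\bar Y_t,\bar M_{t-1})\Big\{\chi(M_t)-\int\chi(m)g(m\mid X_t)\,dm\Big\}\Big]=0.$$

This holds under $\bar{\mathbb P}_T$, and the integrand is of the first kind, so it holds under $Q$. Next, $\ell_1$ is a sum of one function of each kind. Upper semicontinuity in (7) therefore gives $\Delta_n(Q)\ge0$ for all $n$. By (5), $Q\in\mathcal C$, which proves statement 1.

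The two payoffs in statement 3 are of the first kind. By (2), every limit point of $(\theta_T,\theta_T^D)$ lies in the stated set. The same limiting argument applies to any sequence in $\mathcal C$, so this set is compact.

### Part II. Realizing a Block

Given an $n$-block $q$, an integer $b$ and a starting pair, define a law $Q'$ as follows. Take $b$ independent steps, then repeat cycles of $n+1$ steps. A cycle is one independent step followed by a fresh draw from $q$, conditional on its $X_0$ being the current value of $X$. The block's own $Y_0$ is a dummy variable and is left out of the path. Since $q$ is admissible, so is $Q'$.

The density of $\mu$ lies in $[\kappa,1/\kappa]$. Hence successive blocks form a Markov chain with stationary law $q$, whose initial law and transitions lie between $\kappa^2q$ and $\kappa^{-2}q$. This chain is uniformly ergodic.

**Lemma D.1.** *Suppose $\iota>0$ and $n\Delta_n(q)>8\Gamma$. For every $\epsilon>0$ there is $b$ such that, for every horizon and starting pair, some coupling has natural law within $\epsilon$ of $Q'$ in total variation.*

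*Proof.* Writing $Q'(\cdot)$ for densities with respect to the reference measures,

$$\log(G_t/L_t)=-\sum_{j<t}\ell_j-\log Q'(V_{0,t}).\tag{8}$$

At $t=b$ this equals $\log G_b$, since $L_b=1$.

Let $q_i$ be the density of $V_{0,i}$ under $q$, with $q_0=1$. These densities exist, and $\log q_i$ is $q$-integrable, because $H_q(V_{0,n})>-\infty$.

Condition on the entire past at the start of a cycle. The pair $(M,Y)$ produced by the independent step has density at most $\kappa^{-2}$. Given that pair as well, the block has law at most $\kappa^{-2}q$. So the first $i+1$ pairs of the cycle have conditional density at most $\kappa^{-4}q_i$. The bound persists when we condition only on past values of $(M,Y)$.

The independent step has $\ell\le2\Gamma$. Using the dummy $Y_0$ in place of the actual value changes one further $\ell$ by at most $2\Gamma$. Hence the increment of (8) over the first $i+1$ steps of cycle $k$ is at least

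$$W_{k,i}=-\log q_i(V_{0,i})-\sum_{j<i}\ell_j-8\Gamma,$$

where the right side is evaluated on the $k$th block.

Each $W_{k,i}$ is $q$-integrable, and $\mathbb E_qW_{k,n}=n\Delta_n(q)-8\Gamma>0$. For the stationary block chain, the ergodic theorem gives

$$W_*=\inf_{k\ge1,\ 0\le i\le n}\Big\{\sum_{l<k}W_{l,n}+W_{k,i}\Big\}>-\infty\quad\text{almost surely}.$$

The actual block sequence has law at most $\kappa^{-2}$ times the stationary one. So $W_*$ is tight, uniformly in $b$ and the starting pair.

Now repeat this computation for the target chain alone, with $Y$ deleted and a block length $n'>4\Gamma/\iota$. The loss per cycle is $4\Gamma$. The lower bound for the increment of $\log G_t$ over a cycle has stationary mean

$$H(\bar M_{n'-1})+n'\,\mathbb E\log g(M_0\mid X_0)-4\Gamma\ge n'\iota-4\Gamma>0.$$

Thus $\log G_b\to\infty$ in probability as $b\to\infty$, uniformly in the starting state.

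Choose $b$ so that $\log G_b+W_*\ge0$ with probability at least $1-\epsilon$. On this event $L_t\le G_t$ for every $t>b$. Apply Lemma C.1. ∎

### Part III. Attainability

Fix $Q\in\mathcal C$. For $j\ge1$, choose $n_j>\max(j^2,8\Gamma j/\iota)$. Let $q^j$ be the $n_j$-block of $(1-1/j)Q+Q^\circ/j$. By (5), (6) and concavity, $\Delta_{n_j}(q^j)\ge\iota/j$. Apply Lemma D.1 with $\epsilon=1/j$.

Take the episode length $T_j$ large. A window of length $j$ at a uniformly chosen time of the episode then lies inside a block, avoiding its dummy variable, except with probability $O(1/j)$. The laws of successive blocks converge to $q^j$, uniformly in the starting pair. Under $q^j$, each such window is within $1/j$ of its law under $Q$. Thus the average window law over the episode is within $O(1/j)$ of its law under $Q$.

Concatenate these episodes as in Appendix A. Default episodes and the unfinished episode contribute $o(1)$. Hence $\bar{\mathbb P}_T\to Q$ in total variation on every finite window. This proves statement 2. Together with (2) and Part I, it proves statement 3. ∎

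## E. Proofs of Corollary 4.3 and Theorem 5.1

**Corollary 4.3.** If $g(\cdot\mid x)$ is the same for almost every $x$, then $\iota=0$ and $I_T=0$. By (1), $\theta_T=\theta_T^\circ$ in every compatible model, and $\theta_T^\circ\to\mathbb E_{Q^\circ}r(Y_1)$.

Otherwise the channel $g$ has mutual information $I_*>0$ when its input has the reference law. Given past mediators, $X_t$ has density at least $\kappa$. Mutual information is nonnegative and concave in the input law, so $\iota\ge\kappa I_*>0$.

In that case, choose two sets of positive measure on which $r$ has different averages. Under $Q_\pm$, let the $Y_t$ be independent and uniform on the respective set, independently of the stationary target chain. These laws are admissible and $d(Q_\pm)<\infty$. By (5) and (6), both mixtures $(1-\epsilon)Q^\circ+\epsilon Q_\pm$ lie in $\mathcal C$ for small $\epsilon>0$. By Theorem 4.2 they give different values of $\theta$. ∎

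**Theorem 5.1.** By (5), the $n$-block of any $Q\in\mathcal C$ is feasible, so $\theta^+\le\theta_n^+$. The other inequality is trivial if $8\Gamma\ge n\iota$.

Otherwise, mix a feasible $q$ with $Q^\circ$, giving the latter weight $\epsilon\in(8\Gamma/(n\iota),1)$. By (6), Lemma D.1 applies to the mixture. Repeat one long episode forever.

Measured in units of $\max r-\min r$, mixing costs at most $\epsilon$ in average reward, and the extra step in each cycle costs at most $1/(n+1)$. The initial steps, the transient of the block chain and the total variation error cost an arbitrarily small amount. All limit points of $\theta_T$ in this model are at most $\theta^+$, by Theorem 4.2. Let $\epsilon\downarrow8\Gamma/(n\iota)$ and take the supremum over $q$. ∎

## F. Proofs of Theorem 5.2 and Corollary 5.3

### Part I. Necessity in Theorem 5.2

In a compatible model, write $Y_{t+1}=(R_t,S_{t+1})$, and define $\varepsilon_t$, $\zeta_t$ and $\xi_t$ as the residuals in Assumption 5. Under $\nu\otimes K$ they are independent over time and have the noise law. Since $v^\top(I-B)=c^\top$,

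$$R_t=k(M_t)+v^\top f(M_t)+\xi_t+v^\top(S_t-S_{t+1}).$$

By (4), $\lambda\,\mathbb E|\varepsilon_t|\le I_{t+1}+\log\mathbb Ee^{\lambda|\varepsilon|}$ for every $\lambda>0$, so $\mathbb E|\varepsilon_t|=o(t)$. Stability of $B$ then gives $\mathbb ES_T=o(T)$. Therefore

$$\theta_T=\theta^\circ+\frac1T\sum_{t<T}\mathbb E\xi_t+o(1).\tag{9}$$

Inequality (4) also gives

$$\frac1T\sum_{t<T}\mathbb E\phi(\xi_t)\le\frac{I_T}T+\log\mathbb Ee^{\phi(\xi)}.\tag{10}$$

With $\phi(\xi)=\lambda\xi$, every limit point $\delta$ of $\theta_T-\theta^\circ$ satisfies $\psi^*(\delta)\le\iota$.

Next take $\phi(\xi)=\lambda|\xi|1\{|\xi|>a\}$, and let $a\to\infty$ and then $\lambda\to\infty$. This shows that the time-averaged laws of $\xi_t$ are uniformly integrable.

### Part II. Attainability in Theorem 5.2

The set $J=\{\psi^*\le\iota\}$ is a compact interval containing zero. If $\iota=0$ or $\xi$ is degenerate, then $J=\{0\}$, and the default coupling attains it by Part I.

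Otherwise, each interior point $\delta$ of $J$ equals $\psi'(\lambda)$ for some $\lambda$, and $\psi^*(\delta)<\iota$ by convexity. Let $\Lambda_\delta$ be the law of $\xi$ tilted by $e^{\lambda\xi-\psi(\lambda)}$.

From any starting pair, let $Q'$ take $b$ independent steps and then continue with $K$ replaced by $e^{\lambda\xi-\psi(\lambda)}K$. This law is admissible, and

$$\log L_t=\sum_{b\le j<t}\{\lambda\xi_j-\psi(\lambda)\}$$

is a random walk with drift $\psi^*(\delta)$.

Fix $\rho\in(\psi^*(\delta),\iota)$. The variable $\sup_{t\ge b}\{\log L_t-\rho(t-b)\}$ is finite, and its law does not depend on $b$ or the starting pair. By Assumption 6, the probability that $\log G_t\ge\rho t$ for all $t>b$ tends to one as $b\to\infty$. Hence

$$Q'(L_t\le G_t\text{ for all }t>b)\ge1-\epsilon_b(x_0),$$

where $\epsilon_b\in[0,1]$ and $\epsilon_b(x_0)\to0$ for every $x_0$. By Lemma C.1, there is a coupling of any length $T$ whose time-averaged law of $\xi_t$ is within $\epsilon_b(x_0)+b/T$ of $\Lambda_\delta$.

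Now fix any $\delta\in J$ and interior points $\delta_j\to\delta$. For $\delta_j$, choose $b_j\ge1$ with $\int\epsilon_{b_j}\,d\mu\le1/j$, and set $T_j=jb_j$. Concatenate these episodes as in Appendix A.

Under the natural law, $X_t$ converges to $\mu$ in total variation, so the errors of successive episodes tend to zero. The time-averaged law of $\xi_t$ is therefore within $o(1)$ of a mixture of the $\Lambda_{\delta_j}$ whose mean tends to $\delta$.

Each $\Lambda_{\delta_j}$ has relative entropy at most $\iota$ from the law of $\xi$. These mixtures are thus uniformly integrable, by the argument following (10). Hence $T^{-1}\sum_{t<T}\mathbb E\xi_t\to\delta$, and (9) completes the proof. ∎

### Part III. Corollary 5.3

Assumption 5 holds with $\psi(\lambda)=\sigma^2\lambda^2/2$. Under $\pi_e$, the state is a stable nondegenerate Gaussian autoregression. Its law converges in total variation and its mean converges.

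Let $\Sigma=\operatorname{Cov}(e_t)$ and $\Pi_t=\operatorname{Cov}(S_t\mid\bar M_{t-1})$ under $\pi_e$. The Kalman recursion is monotone and starts from $\Pi_0=0$, and $\Pi_t\preceq\operatorname{Cov}(S_t)$ is bounded. So $\Pi_t$ converges. The standardized innovations $u_t$ of the mediator process are independent standard normal vectors, and

$$\log\frac{G_{t+1}}{G_t}=\tfrac12\log\det\big(I+\Sigma^{-1}C_1\Pi_tC_1^\top\big)+\tfrac12|u_t|^2-\tfrac12|\Sigma^{-1/2}e_t|^2.$$

Taking expectations and applying the strong law verifies Assumption 6 with $\iota=\mathcal F/2$. Theorem 5.2 gives the stated interval.

For the last claim, we resample the constructed model so that $(U,S^*_{t+1})$ determines $(\bar a_t,\bar m_t)$. Let $\Psi:[0,1)^2\to\mathbb R^{\dim S}$ be a Borel bijection carrying the uniform law to a standard Gaussian law. Let $\chi_t$ be a Borel injection of mediator histories into $[0,1)$. Add independent uniforms $\omega_{t,\bar a,i}$ and $\omega'_{t,\bar a,i}$ to $U$, and form the candidates

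$$\Psi\big(\omega_{t,\bar a,i},\ (\omega'_{t,\bar a,i}+\chi_t(\bar m_t))\bmod1\big),\qquad i\ge1.$$

For each fixed $\bar m$, these are independent standard Gaussian vectors.

In our construction, the next pair of states of $X$ and $Y$ has a conditional Lebesgue density. So does the next state along every other action sequence. Any such density is a countable mixture of densities bounded relative to the Gaussian. It can therefore be sampled exactly by choosing a component and applying rejection sampling to the candidates. Draw the rewards and the active status afterwards from their conditional laws.

This leaves the joint law for each fixed $\bar m$ unchanged. The $\omega_{t,\bar a,i}$ are almost surely distinct, so the selected state and $U$ reveal $(\bar a_t,\bar m_t)$. Hence $Z_{t+1}^*$ is a function of $(U,S_t^*,a_t,m_t)$. ∎
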